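\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}

\title[Competitive Dynamic Tolling]{Competitive Dynamic Tolling for Arbitrary Demand and Convex Latencies on Series-Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Can tolls keep selfish traffic close to the social optimum when nothing is known about future demand? We study an acyclic network with one source, one destination, and strictly increasing convex latencies. In each step an arbitrary volume of myopic, cost-minimizing travelers arrives, and an arbitrary fraction of the load, common to all links, departs. The benchmark is the routing of least total latency chosen with knowledge of the entire future. We prove three results. (i) On series-parallel networks whose routes have equal free-flow times, a distributed and memoryless toll is always within a factor $4$ of this benchmark, and no causal policy can guarantee a smaller factor. (ii) With arbitrary free-flow times, centrally computed tolls achieve a factor $33$ on parallel links and $O(\log R)$ on series-parallel networks with $R$ links, where the logarithm is necessary. (iii) On every other network, no factor holds for all latencies. None of the guarantees depends on the steepness of the latencies, the discharge rate, or the horizon.
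\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Marginal cost tolls are optimal for traffic that has settled down. Congestion, however, is often caused by rush hours and sudden surges, which may be over before any steady state is reached. A traveler who is routed during a surge stays in the network for some time and delays those who come later. The right toll therefore depends on demand that has not yet been observed.

Maheshwari, Kulkarni, Wu and Sastry \cite{MKWS} introduced a model in which this difficulty can be studied. Travelers arrive at parallel links with convex latencies, choose myopically, and are discharged in proportion to the load. When arrivals and discharges are i.i.d., they show that a slowly averaged marginal cost toll brings the loads near the (entropy-perturbed) optimum of the steady state. We ask what tolls can guarantee on \emph{every} demand sequence and over \emph{every} horizon, in comparison with a clairvoyant planner. The worst-case ratio of the two total latencies is called the competitive ratio. Zero tolls, constant tolls and marginal cost tolls all have unbounded ratio on two links, as does the averaged toll in the limit of slow updates (Sec.~\ref{sec:example}).

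We show that bounded ratios are nevertheless possible, and that convexity of the latencies suffices. For a single source and destination, best-responding travelers, and a discharge fraction common to all links, the best ratio that can be guaranteed over each class of networks is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Network & Equal free-flow route times & Arbitrary free-flow times\\
\hline
Parallel & $4$ & between $4$ and $33$\\
Series-parallel & $4$ & $\Theta(\log R)$ with $R$ links\\
Any other acyclic network & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}
The ratio $4$ is attained by a simple rule. Each link charges the rise in its latency during the current step, multiplied by the mean remaining stay at the current discharge rate. The link does not need to know its latency function. The tolls for arbitrary free-flow times are computed centrally, from the latency functions and the demand up to the current step.

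Our analysis has three ingredients: \emph{(i)} a potential inequality for a single link, valid for all convex latencies that vanish at zero; \emph{(ii)} a modification of the clairvoyant routing that accounts for free-flow times; \emph{(iii)} lower bound instances in which links of very different sizes recover from congestion on very different timescales.

Work on adaptive tolling has mainly established convergence to an optimal steady state under stationary demand (\cite{MKWS,CM,Chiu,MKWS2}). For time-varying inflows that are given in advance, \cite{GHS} studies which flows over time can be induced by tolls. In our setting every routing can be induced, and the obstacle is that the future is unknown.

The closest competitive analysis is by Harks, Heinz and Pfetsch \cite{HHP}, whose way of accounting for cost we use, and by the same authors with Vredeveld \cite{HHPV}. For multicommodity demands with time windows and polynomial latencies of degree $d$, the latter paper proves the ratio $(d+1)^{d+1}$ and a lower bound of $(0.265(d+1))^{d+1}$. The bounds for online covering with convex objectives (\cite{ACP,BCGNN,CHK}) also deteriorate exponentially with the degree. Those works allow more general requests or objectives than we do. We show that for one commodity with proportional discharge, the dependence on the degree disappears exactly on series-parallel networks. In particular, our results cover arbitrarily steep approximations of capacity constraints.

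Several ideas are borrowed. The constant $4$ was suggested by Doob's $L^2$ maximal inequality, and our potential plays a role similar to its pathwise form \cite{ABPST}. The game behind the lower bound of $4$ is a quadratic relative of the parking permit problem \cite{Meyerson}. The logarithmic bounds adapt the multiplicative updates and the halving adversary of online covering (\cite{AAABN,BN}). Series-parallel networks are already known to be the boundary for greedy flow algorithms \cite{BBT} and for Braess's paradox \cite{Milchtaich}, and our impossibility result uses the same Wheatstone obstruction.

Sec.~\ref{sec:model} sets up the model, and Sec.~\ref{sec:results} states the results together with the ideas behind them. Sec.~\ref{sec:example} compares tolls on an example, and Sec.~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\subsection*{Notations}
Let $[R]=\{1,\dots,R\}$ and $t^+=\max\{t,0\}$. Inequalities between vectors and the maximum $x\vee y$ are taken coordinatewise. For a convex function $g$, the symbol $g'$ means the right derivative.

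\section{Model}\label{sec:model}

The network is a directed acyclic multigraph with links $[R]$. A \emph{route} is a path from the source to the destination, and every link lies on a route. A \emph{flow} is the vector of link loads of a nonnegative combination of routes, and its \emph{value} is the total weight of that combination. Link $i$ has a continuous, strictly increasing and convex latency $\ell_i:[0,\infty)\to[0,\infty)$. We call $\ell_i(0)$ its free-flow time and put $\Phi_i(x)=\int_0^x\ell_i$.

An \emph{input} is an arbitrary sequence of arrival volumes $\zeta(n)\ge0$ and discharge fractions $\xi(n)\in(0,1]$. Starting from $X(0)=0$, the loads evolve as
\begin{equation}\tag{Update-$X$}
Y(n)=(1-\xi(n))X(n-1),\qquad X(n)=Y(n)+U(n),
\end{equation}
where $U(n)$ is a flow of value $\zeta(n)$. We call any such sequence $X$ a \emph{routing}. The value $D(n)$ of $X(n)$ is the same for all routings. On parallel links this is the load update of \cite{MKWS} with a common discharge fraction. On other networks, a traveler counts toward the load of every link on her route until she departs.

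The authority charges a toll $P_i(n)\ge0$, which is either a number or a continuous nondecreasing function of the inflow $U_i(n)$.

\begin{definition}[\textbf{Best response}]
The flow $U(n)$ is a best response if it uses only routes that minimize the sum of the link costs $\ell_i(X_i(n))+P_i(n)$.
\end{definition}

This is a Wardrop equilibrium for strictly increasing link costs, so it exists and is unique. In contrast to \cite{MKWS}, travelers see the load created in their own step. We assume best responses except in Proposition~\ref{prop:logit}, which treats logit responses.

To define the social cost, let the travelers of a step enter one after another, each incurring the latency she finds on entry. The total latency up to step $N$ is
\begin{align}
J_N(X)&=\sum_{n\le N}\sum_{i}\int_{Y_i(n)}^{X_i(n)}\ell_i(s)\,ds \label{eq:J}\\
&=\sum_{n<N}\sum_i\int_{(1-\xi(n+1))X_i(n)}^{X_i(n)}\ell_i(s)\,ds+\sum_i\Phi_i(X_i(N)).\label{eq:J2}
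\end{align}
Substituting $s=X_i(n)e^{-t}$ in \eqref{eq:J2} gives a second interpretation. If the loads drain exponentially between steps and after the last one, then $J_N$ is exactly the time integral of the usual social cost $\sum_i x_i\ell_i(x_i)$. The \emph{clairvoyant optimum} $J_N^*$ is the minimum of $J_N$ over all routings of the given input.

\begin{definition}[\textbf{Competitive policy}]
A policy is \emph{causal} if its decisions in step $n$ depend only on the network, the latencies and the input of steps $1,\dots,n$. It is \emph{$\rho$-competitive} if $J_N\le\rho J_N^*$ for every input and every $N$. For a randomized policy, $J_N$ is replaced by its expectation.
\end{definition}

Every causal routing is induced by causal tolls. Given the desired $X(n)$, let $\phi(v)$ be the largest latency of a path from the source to node $v$. Charge $\phi(v)-\phi(u)-\ell_i(X_i(n))\ge0$ on each link $i$ from $u$ to $v$. All routes then have equal cost, so the desired inflow is the best response. We may therefore describe a central policy by its routing.

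We call a nonnegative sequence $Z$ \emph{admissible} if $Z(0)=0$ and $Z(n)\ge(1-\xi(n))Z(n-1)$. Its terms need not be flows. Formulas \eqref{eq:J} and \eqref{eq:J2} apply to all admissible sequences. For $\tau\in[0,1)$, the function $\Phi_i(x)-\Phi_i(\tau x)$ has the nonnegative and strictly increasing derivative $\ell_i(x)-\tau\ell_i(\tau x)$. Hence $J_N$ is nondecreasing and convex, and
\begin{equation}\label{eq:basic}
J_N(Z\vee Z')\le J_N(Z)+J_N(Z'),\qquad \sum_i\Phi_i(Z_i(n))\le J_N(Z)\quad(n\le N).
\end{equation}
By convexity, the expected loads of a randomized policy form a deterministic causal routing of no greater cost. Lower bounds thus need to be proved only for deterministic policies.

\begin{remark}\label{rem:common}
The discharge fraction cannot be allowed to vary arbitrarily between links. Take two parallel links with latency $M(x-1)^++x/M$, and let $\zeta(1)=1$. A causal policy puts load at least $1/2$ on one of them, say link $1$. Now let the links discharge fractions $\xi_1<\xi_2$, and let $\zeta(2)=1+\xi_2$. A planner who first used only link $2$ can finish with loads $(1,1)$ at cost $O(1/M)$. The policy has total load at least $2+(\xi_2-\xi_1)/2$, so its cost is $\Omega(M)$.
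\end{remark}

\section{Main Results}\label{sec:results}

Sec.~\ref{sec:four} gives the distributed toll and its exact ratio. Sec.~\ref{sec:general} removes the assumption on free-flow times and identifies the networks on which a guarantee is possible. Sec.~\ref{sec:conv} returns to steady demand and to logit travelers. Series-parallel networks, which include parallel ones, are defined in Appendix~\ref{app:sp}.

\subsection{A distributed toll with the optimal ratio}\label{sec:four}
Consider the toll
\begin{equation}\tag{Update-$P$}\label{eq:toll}
P_i(n)=\frac{1-\xi(n)}{\xi(n)}\Big(\ell_i(X_i(n))-\ell_i(Y_i(n))\Big).
\end{equation}
For smooth latencies and small steps it is approximately $(U_i/\xi)\,\ell_i'(X_i)$. This is the marginal cost toll $X_i\ell_i'(X_i)$ with the factor $X_i$ replaced by the load that the present inflow would sustain.

\begin{theorem}\label{thm:four}
\hfill
\begin{itemize}
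\item[(a)] On every series-parallel network in which all routes have the same free-flow time, the toll \eqref{eq:toll} is $4$-competitive.
\item[(b)] For every $\rho<4$ there is a parallel network with zero free-flow times on which no causal policy, even a central and randomized one, is $\rho$-competitive.
\end{itemize}
\end{theorem}

The bound in (a) remains true when the free-flow time is subtracted from both costs, so it also controls the congestion delay alone. The proof has three parts.

\emph{Part 1:} We compare two arbitrary load sequences on one link.

\begin{lemma}[\textbf{Single-link inequality}]\label{lem:key}
Let $g:[0,\infty)\to[0,\infty)$ be convex with $g(0)=0$, and put
\[
h(s,z)=\big(g(s)-2g'(s)(s-z)\big)^+.
\]
Let $X$ and $Z$ be scalar admissible sequences, and let $Y(n)=(1-\xi(n))X(n-1)$. Then
\[
\sum_{n\le N}\left[\int_{Y(n)}^{X(n)}h(s,Z(n))\,ds+2\xi(n)\,g(Y(n))\big(Z(n)-Y(n)\big)^+\right]\le4J_N^g(Z),
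\]
where $J_N^g$ is the cost \eqref{eq:J} on one link with latency $g$.
\end{lemma}

Since $g(s)\le h(s,z)+2g'(s)(s-z)$, the lemma pays for all latency except the term $2g'(s)(s-z)$.

\emph{Part 2:} We sum the remaining term over the links. The toll makes the latencies of all routes rise by the same amount, up to an error covered by the second term in Lemma~\ref{lem:key}. The policy and the planner carry the same total load, so the contributions of this common rise cancel. This proves (a).

\emph{Part 3:} For (b) we use a \emph{reset game} with weights $C_1,\dots,C_R>0$ and at most $N$ rounds. Its state $z\in[0,1]^R$ starts at $0$. In each round an adversary requests some $k\in[R]$, and $z_1,\dots,z_k$ are reset to zero. The player then raises coordinates so that $\sum_iz_i\ge1$, and pays the resulting increase of $\sum_iC_iz_i^2$. Let $\opt(\sigma)$ be the least cost of serving a request sequence $\sigma$ that is known in advance. Let $\rho(C,N)$ be the least worst-case ratio to $\opt$ that a deterministic causal strategy can achieve.

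\begin{lemma}[\textbf{Value of the reset game}]\label{lem:game}
The supremum of $\rho(C,N)$ over all $R$, $C$ and $N$ is at least $4$.
\end{lemma}

The game can be played on parallel links whose latencies start to rise at widely separated loads. A small common discharge then clears the congestion on the large links and leaves the small ones almost unchanged.

\subsection{Arbitrary free-flow times}\label{sec:general}
The toll \eqref{eq:toll} does need equal free-flow times. If $\ell_1(x)=\varepsilon x$, $\ell_2(x)=1+\varepsilon x$ and $\xi\ll\varepsilon$, it sends about half of a unit of demand to the slow link. The next theorem uses different policies.

\begin{theorem}\label{thm:general}
\hfill
\begin{itemize}
\item[(a)] Every parallel network has a $33$-competitive causal toll policy.
\item[(b)] Every series-parallel network with $R$ links has a causal toll policy with ratio $\max\{8,4\ln(R+1)\}$. For each $R\in\{4^2,4^3,\dots\}$, there is a series-parallel network with at most $R$ links on which no causal policy is $(\frac14\log_2R)$-competitive.
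\item[(c)] If a network is not series-parallel, then for every $\rho$ there are latencies with zero free-flow times for which no causal policy is $\rho$-competitive.
\end{itemize}
\end{theorem}

We describe the policy for (a). Let
\[
\kappa_i=\inf\{x\ge0:\ x\ell_i'(x)\ge\ell_i(x)\}\in[0,\infty].
\]
Call link $i$ \emph{steep} when its load is at least $\kappa_i$, and \emph{gentle} otherwise.

\begin{definition}[\textbf{Balanced policy}]\label{def:balanced}
In step $n$, start from $x=Y(n)$ and raise $x$ continuously until $\sum_ix_i=D(n)$, according to three rules:
\begin{enumerate}
\item the latencies of all steep links rise by equal amounts;
\item among the gentle links, only those of least latency receive load;
\item while links of both kinds exist, cost accumulates twice as fast on the steep links as on the gentle links.
\end{enumerate}
\end{definition}

While the classification is fixed, rules (1) and (2) determine the loads in each class as continuous functions of the cost spent on that class. The classification changes at most $R$ times in a step, so the policy is well defined. We analyze it by adding a cheap floor $w$ to an optimal routing $X^*$. Here $\ell_i^{-1}(\pi)=0$ for $\pi\le\ell_i(0)$.

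\begin{lemma}[\textbf{A floor for the optimum}]\label{lem:floor}
On a parallel network there are levels $\pi(n)\ge0$ such that the sequences
\[
w_i(n)=\min\{\kappa_i,\ell_i^{-1}(\pi(n))\},\qquad
\bar w(n)=w(n)\vee(1-\xi(n))\bar w(n-1),\qquad Z=X^*\vee\bar w,
\]
with $\bar w(0)=0$, have the following properties.
\begin{itemize}
\item[(i)] $J_N(\bar w)\le3J_N^*$.
\item[(ii)] If $x\ge w(n)$ and $\sum_ix_i<D(n)$, then $\sum_{i:\,x_i\ge\kappa_i}(x_i-Z_i(n))<0$.
\end{itemize}
\end{lemma}

Until the loads reach the floor, the cost on gentle links is charged to $\bar w$. Afterwards, the cost on steep links is charged to $Z$ through Lemma~\ref{lem:key}. In both cases rule (3) bounds the cost of the other class.

\subsection{Convergence and perturbed responses}\label{sec:conv}
A worst-case guarantee need not cost anything in the steady state. On a parallel network, fix $\lambda>0$ and $\mu\in(0,1]$. Let $\bar x$ be the unique minimizer of the cost per step
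\[
F(x)=\sum_i\int_{(1-\mu)x_i}^{x_i}\ell_i(s)\,ds\qquad\text{subject to } x\ge0,\quad \sum_ix_i=\lambda/\mu .
\]
For fixed $x$, the ratio $F(x)/\mu$ tends to $\sum_ix_i\ell_i(x_i)$ as $\mu\to0$.

\begin{proposition}\label{prop:conv}
Consider a parallel network with arbitrary free-flow times. Under \eqref{eq:toll}, we have $X(n)\to\bar x$ whenever $(\zeta(n),\xi(n))=(\lambda,\mu)$ for all large $n$. There is also a $35$-competitive causal policy, which does not know $(\lambda,\mu)$ in advance, with the same property.
\end{proposition}

With logit travelers, the toll \eqref{eq:toll} incurs an additive loss per traveler. It does not use the dispersion parameter $\beta$.

\begin{proposition}\label{prop:logit}
Consider a parallel network with equal free-flow times, a constant discharge fraction $\mu$, and the toll \eqref{eq:toll}. Suppose that $U_i(n)=\zeta(n)e^{-\beta c_i}/\sum_je^{-\beta c_j}$, where $\beta>0$ and $c_i=\ell_i(X_i(n))+P_i(n)$. Then for all arrival volumes, all $N$ and all $\varepsilon\in(0,1)$,
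\[
(1-\varepsilon)J_N\le4J_N^*+\frac{1+\ln(R/\varepsilon)}{\beta}\sum_{n\le N}\zeta(n).
\]
\end{proposition}

\section{An Example}\label{sec:example}

Let $M\ge3$ and take two parallel links with
\[
\ell_1(x)=\big((x-M^2)^+\big)^2+\varepsilon x,\qquad \ell_2(x)=Mx .
\]
Let $\xi(n)=\mu=1/(8M^2)$, and choose the arrivals so that $D(n)=M^2+1$ for all $n\ge1$. In this section $o(1)$ refers to $\varepsilon\to0$.

Suppose that each toll is a fixed continuous nondecreasing function of the load on its link. The loads $x=X(1)$ then recur in every step, because $U=\mu x$ is a best response. There are two cases.
\begin{itemize}
\item If $x_2\ge1/2$, as under marginal cost tolls, then $J_1\ge M/8$. Using only link $1$ gives $J_1^*\le1/3+o(1)$.
\item If $x_2<1/2$, as under zero tolls, then the load of link $1$ exceeds $M^2+1/4$ even after a discharge. Each later step costs at least $\mu M^2/16$, whereas maintaining the loads $(M^2,1)$ costs at most $\mu M+o(1)$ per step.
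\end{itemize}
Every such toll therefore has ratio at least $M/16-o(1)$, even if it is tailored to this network. The same bound holds as $a\to0$ for the averaged toll $P_i(n+1)=(1-a)P_i(n)+aX_i(n)\ell_i'(X_i(n))$ of \cite{MKWS} started at zero, since it stays $O(a)$ over any fixed horizon.

Under \eqref{eq:toll}, the first step equalizes the two latencies, which minimizes $J_1$. The ratio is thus $1$ at $N=1$. It never exceeds $4$ by Theorem~\ref{thm:four}, and it tends to $1$ as $N\to\infty$ by Proposition~\ref{prop:conv} and \eqref{eq:J2}.

\section{Conclusions and Future Work}\label{sec:conclusion}

For one source and destination and a common discharge fraction, tolls can compete with a clairvoyant planner uniformly over convex latencies exactly on series-parallel networks. The optimal ratio is $4$ when routes have equal free-flow times. Otherwise it is a constant on parallel links and logarithmic on general series-parallel networks.

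We have not determined the best constant in Theorem~\ref{thm:general}(a), nor whether a distributed toll can achieve any constant there. It also remains open what can be guaranteed under the independent link-by-link discharges of \cite{MKWS}. Remark~\ref{rem:common} rules out a ratio that holds for every realization, so an additive error is the natural aim.

\appendix

\section{Series-parallel networks}\label{app:sp}

A network is \emph{series-parallel} if it is a single link, or is formed by joining two series-parallel networks in series or in parallel. We use one known structural result.

\begin{theorem}[\cite{Duffin,VTL}]\label{thm:duffin}
An acyclic directed multigraph with a single source and a single sink is series-parallel if and only if it has no four distinct nodes $s,u,v,t$ joined by five internally disjoint directed paths $su$, $sv$, $uv$, $ut$, $vt$.
\end{theorem}

Define \emph{cuts} recursively. A single link is a cut of itself. A cut of a series composition is a cut of either part. A cut of a parallel composition is the union of a cut of each part. Every route meets every cut exactly once, so the load of a flow on a cut equals its value.

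\begin{lemma}\label{lem:sp}
In a series-parallel network the following hold.
\begin{itemize}
\item[(i)] For any link costs $c\ge0$ there is a vector $r$ with $0\le r\le c$ such that the $r$-length of every route equals the least $c$-length of a route.
\item[(ii)] Let $Z$ be admissible, with $\sum_{i\in S}Z_i(n)\ge D(n)$ for every cut $S$ and every $n$. Then there is a routing $X\le Z$, which is causal if $Z$ is.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use induction, with $r=c$ for one link. In series, keep the vectors of the two parts. In parallel, if the parts have least lengths $d_1<d_2$, multiply the vector of the second part by $d_1/d_2$. If the least lengths agree, keep both vectors.

(ii) It suffices to prove the following for one step. If $y\le z$ is a flow of value at most $D$, and $z$ sums to at least $D$ on every cut, then some flow $x$ of value $D$ satisfies $y\le x\le z$. The difference $x-y$ is then a flow, because the network is acyclic. The claim is clear for one link. In series, apply it to both parts. In parallel, write $D=D_1+D_2$, with $D_j$ between the value of $y$ on part $j$ and the smallest cut sum of $z$ on part $j$, and apply it to each part.
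\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:key}}
Convexity gives $g'(s)(s-z)\ge g(s)-g(z)$ and $sg'(s)\ge g(s)$. Hence
\begin{equation}\label{eq:h}
h(s,z)\le(2g(z)-g(s))^+,\qquad h(s,z)=0\ \text{ for } s\ge2z .
\end{equation}
Define the locally Lipschitz potential
\[
W(x,z)=4\int_0^zg(s)\,ds-\int_0^xh(s,z)\,ds .
\]
For every $x$ and almost every $z$,
\[
\partial_zW=4g(z)-2\int_0^xg'(s)\one\{h(s,z)>0\}\,ds .
\]
By \eqref{eq:h}, the last integral is at most $\min\{g(x),2g(z)\}$. It equals $g(x)$ when $z\ge x$. Thus
\begin{equation}\label{eq:Wz}
2(2g(z)-g(x))^+\le\partial_zW\le4g(z)-2g(x)\one\{z\ge x\}.
\end{equation}
Since $\partial_xW=-h(x,z)$ almost everywhere, \eqref{eq:h} and \eqref{eq:Wz} give, almost everywhere,
\[
x\,\partial_xW+z\,\partial_zW\ge(2z-x)^+(2g(z)-g(x))^+\ge2(z-x)^+g(x).
\]
Integrate this along almost every ray from the origin and extend by continuity. For all $x,z\ge0$ and $\tau\in[0,1]$ we obtain
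\begin{equation}\label{eq:ray}
W(x,z)-W(\tau x,\tau z)\ge2(1-\tau)(z-x)^+g(\tau x).
\end{equation}
Taking $\tau=0$ shows that $W\ge0$.

Fix a step $n$ and write $\xi=\xi(n)$, $y=Y(n)$ and $y'=(1-\xi)Z(n-1)$. By \eqref{eq:ray}, \eqref{eq:Wz} and the definition of $W$, respectively,
\begin{align*}
W(y,y')-W(X(n-1),Z(n-1))&\le-2\xi g(y)(y'-y)^+,\\
W(y,Z(n))-W(y,y')&\le4\int_{y'}^{Z(n)}g-2\xi g(y)\big[(Z(n)-y)^+-(y'-y)^+\big],\\
W(X(n),Z(n))-W(y,Z(n))&=-\int_y^{X(n)}h(s,Z(n))\,ds .
\end{align*}
The second line also uses $\xi\le1$ and the nonnegativity of the bracket. Add the three lines and sum over $n\le N$. The lemma follows from $W(0,0)=0$ and $W\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:four}(a)}
Let $b$ be the common free-flow time of the routes. Replacing each $\ell_i$ by $\ell_i-\ell_i(0)$ changes neither the tolls nor the best responses, and it lowers the cost of every routing by $b\sum_{n\le N}\zeta(n)$. We may therefore assume $\ell_i(0)=0$. Let $Z$ be an optimal routing, and let $h_i$ be as in Lemma~\ref{lem:key} with $g=\ell_i$.

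Fix a step, omit $n$, and put $\Delta_i=\ell_i(X_i)-\ell_i(Y_i)$. Travelers choose shortest routes for the costs
\[
c_i=\xi\big(\ell_i(X_i)+P_i\big)=\Delta_i+\xi\ell_i(Y_i).
\]
Take $r$ from Lemma~\ref{lem:sp}(i). If $U_i>0$, then $i$ lies on a shortest route, which forces $r_i=c_i$. If $U_i=0$, then $\Delta_i=0$. In both cases $r_i=\Delta_i+\sigma_i$ with $0\le\sigma_i\le\xi\ell_i(Y_i)$. The flows $X$ and $Z$ have the same value and all routes have the same $r$-length, so $\sum_ir_i(X_i-Z_i)=0$. Therefore
\begin{equation}\label{eq:cancel}
\sum_i\Delta_i(X_i-Z_i)=\sum_i\sigma_i(Z_i-X_i)\le\xi\sum_i\ell_i(Y_i)(Z_i-Y_i)^+.
\end{equation}
Moreover, $\ell_i(s)\le h_i(s,Z_i)+2\ell_i'(s)(X_i-Z_i)$ for $s\le X_i$, so
\begin{equation}\label{eq:split}
\int_{Y_i}^{X_i}\ell_i\le\int_{Y_i}^{X_i}h_i(s,Z_i)\,ds+2\Delta_i(X_i-Z_i).
\end{equation}
Sum \eqref{eq:split} over links and steps, and insert \eqref{eq:cancel}. Lemma~\ref{lem:key}, applied to each link, gives $J_N(X)\le4J_N(Z)$. \qed

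\subsection{Proof of Lemma \ref{lem:game}}
A strategy consists of finitely many numbers in $[0,1]$, so $\rho(C,N)$ is attained. Allowing coordinates above $1$ would not help, since truncating them preserves feasibility and does not increase any payment.

Let $\rho\ge1$ be the supremum, and assume that it is finite. Fix $\varepsilon\in(0,1)$ and a game with $R$ coordinates and $\rho(C,N)\ge\rho-\varepsilon$. Scale $C$ so that $\opt(\sigma)\le\varepsilon^2$ for all sequences of at most $N$ requests. Let $\eta>0$ be the least value of $\opt$ on a nonempty sequence. Form a new game by adding a coordinate $v=z_{R+1}$ of weight $1$ and allowing $N\lceil1/\eta\rceil$ rounds. By the definition of $\rho$, the new game has a strategy with ratio at most $\rho$.

We play against this strategy in \emph{episodes}. An episode is a sequence of at most $N$ requests from $[R]$ that begins with the request $R$. It thus starts the old game afresh, and it never resets $v$. Let $v_{j-1}$ be the value of $v$ before episode $j$, and put $d=1-v_{j-1}-\varepsilon$. Choose the episode $\sigma_j$ as follows.
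\begin{itemize}
\item If some episode makes $v$ rise by more than $\varepsilon$, play it and call it \emph{spoiled}.
\item Otherwise, if $d>0$, the responses $(z_1,\dots,z_R)/d$ form a strategy for the old game, whose first request is immaterial. Play an episode that costs at least $(\rho-\varepsilon)d^2\opt(\sigma_j)$ on these coordinates.
\item In the remaining case, play any episode.
\end{itemize}
Since $(d^+)^2\ge2d-1$, an unspoiled episode costs at least $\big(\rho(1-2v_{j-1})-O(\varepsilon)\big)\opt(\sigma_j)$ on the first $R$ coordinates. Here and below, the implied constants depend only on $\rho$. At most $1/\varepsilon$ episodes are spoiled, and their values of $\opt$ sum to at most $\varepsilon$.

Let $s_m=\sum_{j\le m}\opt(\sigma_j)$, and stop once $s_m\ge1$. Define the nondecreasing function $v(s)=v_{j-1}$ for $s\in[s_{j-1},s_j)$. An offline player can serve $m$ episodes at cost $\min_{u\in[0,1]}\{u^2+(1-u)^2s_m\}=s_m/(1+s_m)$. Hence, for every $m$,
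\[
v_m^2+\rho s_m-2\rho\int_0^{s_m}v\le\frac{\rho s_m}{1+s_m}+O(\varepsilon).
\]
Consecutive values of $s_m$ differ by at most $\varepsilon^2$, so
\[
v(s)^2+\frac{\rho s^2}{1+s}\le2\rho\int_0^sv+O(\varepsilon)\qquad\text{for all } s\in[0,1).
\]
Let $\varepsilon\to0$. By Helly's selection theorem, some nondecreasing $v:[0,1)\to[0,1]$ satisfies this inequality without the error term. In particular $v(s)^2\le2\rho sv(s)$, so $c=\limsup_{s\downarrow0}v(s)/s$ is finite. Divide the inequality by $s^2$ and pass to the limit along a sequence that attains $c$. This gives $c^2+\rho\le\rho c$. Thus $\rho\le\rho c-c^2\le\rho^2/4$, and so $\rho\ge4$. \qed

\subsection{Proof of Theorem \ref{thm:four}(b)}
Choose a game with $\rho(C,N)>\rho$. For large $M$, take $R$ parallel links with
\[
K_i=M^{2(R+1-i)},\qquad \ell_i(x)=2C_i(x-K_i)^++\frac{x}{MK_1^2}.
\]
Represent request $k$ by the discharge fraction $\xi=M/K_k$ and the arrival volume that makes $D(n)=1+\sum_iK_i$. We have $\xi K_i\ge M$ for $i\le k$ and $\xi K_i\le1/M$ for $i>k$. So if the excess loads $(x_i-K_i)^+$ are bounded, this discharge removes the excess on links $i\le k$ and changes the other loads by $O(1/M)$.

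If $z(n)$ serves $\sigma$ optimally in the game, then $Z_i(n)=K_i+z_i(n)$, for $n\ge1$, is admissible and costs $\opt(\sigma)+O(1/M)$. By Lemma~\ref{lem:sp}(ii) and the monotonicity of the cost, the clairvoyant optimum is at most this amount.

Suppose that a $\rho$-competitive policy exists for arbitrarily large $M$. Its excess loads sum to at least $1$ after every step, and by \eqref{eq:basic} they are bounded independently of $M$. There are finitely many request sequences, so all these excess loads converge along a subsequence of values of $M$. The limits form a causal strategy for the game with cost at most $\rho\opt(\sigma)$ on every $\sigma$. This contradicts $\rho(C,N)>\rho$. \qed

\subsection{Proof of Lemma \ref{lem:floor}}
On $(0,\kappa_i]$ the ratio $\ell_i(x)/x$ is nonincreasing. Hence
\begin{equation}\label{eq:gentle}
\Phi_i(\tau x)\ge\tau^2\Phi_i(x)\qquad(x\le\kappa_i,\ \tau\in[0,1]).
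\end{equation}
Let $V^*(n)=\sum_i\Phi_i(X_i^*(n))$ and $V(n)=\min\{V^*(n),\sum_i\Phi_i(\kappa_i)\}$. By continuity we can choose a finite $\pi(n)$ such that $\sum_i\Phi_i(w_i(n))=V(n)$.

(i) The vectors $w(n)$ and $w(n-1)$ are comparable. Let $m$ be the smaller one, and write $\xi=\xi(n)$. By \eqref{eq:gentle}, the cost of $\bar w$ in step $n$ is at most
\begin{align*}
\sum_i\big[\Phi_i(w_i(n))-\Phi_i((1-\xi)m_i)\big]&\le V(n)-(1-\xi)^2\min\{V(n),V(n-1)\}\\
&\le\big(V^*(n)-V^*(n-1)\big)^++2\xi V^*(n-1).
\end{align*}
The first term is at most the cost of $X^*$ in step $n$. Convexity of $\Phi_i$ gives $\xi\Phi_i(x)\le\int_{(1-\xi)x}^x\ell_i$, so \eqref{eq:J2} yields $\sum_{n\le N}\xi(n)V^*(n-1)\le J_N^*$. Summing over $n$ proves (i).

(ii) Omit $n$, and let $T=\{i:x_i<\kappa_i\}$. If $T$ is empty, the claim follows from $\sum_iZ_i\ge D$. Otherwise $w_i<\kappa_i$ for $i\in T$. It follows that $V=V^*$, which is positive because $D>0$. It also follows that $\pi>0$ and that $\ell_i(w_i)\ge\pi$ for $i\in T$. Every link satisfies $\ell_i\le\pi$ on $[0,w_i)$. Therefore
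\[
\pi\sum_{i\in T}(X_i^*-w_i)^+\le\sum_i\big(\Phi_i(X_i^*)-\Phi_i(w_i)\big)^+
=\sum_i\big(\Phi_i(w_i)-\Phi_i(X_i^*)\big)^+\le\pi\sum_i(w_i-X_i^*)^+,
\]
where the equality is $V=V^*$. Rearranging gives $\sum_{i\in T}(X_i^*-w_i)\le\sum_{i\notin T}(w_i-X_i^*)^+$. Consequently
\[
\sum_ix_i<D=\sum_iX_i^*\le\sum_{i\in T}w_i+\sum_{i\notin T}\max\{w_i,X_i^*\}\le\sum_{i\in T}x_i+\sum_{i\notin T}Z_i,
\]
which is (ii). \qed

\subsection{Proof of Theorem \ref{thm:general}(a)}
Use the balanced policy. Call a moment of step $n$ \emph{late} if $x\ge w(n)$, and \emph{early} otherwise.

\emph{Early cost.} At an early moment some link has $x_i<w_i(n)$. This link is gentle and has latency below $\pi(n)$. By rule (2), every gentle link $j$ that receives load also has latency below $\pi(n)$, and hence $x_j<w_j(n)\le\bar w_j(n)$. Early cost on gentle links therefore lowers the potential $\sum_i(\Phi_i(\bar w_i)-\Phi_i(x_i))^+$ by the same amount.

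This potential starts at zero. It does not increase when $x$ rises, or when both vectors are multiplied by $1-\xi$. When $\bar w$ rises, it increases by at most the cost of that rise. The early cost on gentle links is thus at most $J_N(\bar w)\le3J_N^*$. By rule (3), the total early cost is at most $9J_N^*$.

\emph{Late cost.} Links with $\kappa_i=\infty$ are never steep. For the others, put $g_i(x)=x\ell_i(\kappa_i)/\kappa_i$ on $[0,\kappa_i)$ and $g_i=\ell_i$ on $[\kappa_i,\infty)$. The function $x\ell_i'(x)-\ell_i(x)$ is right-continuous, so $\kappa_i\ell_i'(\kappa_i)\ge\ell_i(\kappa_i)$. Hence $g_i$ is convex and $g_i(0)=0$. Also $g_i\le\ell_i$, since $\ell_i(x)/x$ is nonincreasing on $(0,\kappa_i]$. Let $h_i$ be as in Lemma~\ref{lem:key} with $g=g_i$.

Consider a late interval on which the set $S$ of steep links is fixed. By Lemma~\ref{lem:floor}(ii), $S$ is nonempty. Parametrize the interval by the common rise $r$ of the steep latencies. Then
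\[
\sum_{i\in S}\int g_i'(x_i)(x_i-Z_i(n))\,dx_i=\int\sum_{i\in S}(x_i-Z_i(n))\,dr\le0 .
\]
So the late cost on steep links is at most $\sum_n\sum_i\int_{Y_i(n)}^{X_i(n)}h_i(s,Z_i(n))\,ds$, the inner sum being over links with $\kappa_i<\infty$. By Lemma~\ref{lem:key}, \eqref{eq:basic} and Lemma~\ref{lem:floor}(i), this is at most $4J_N(Z)\le16J_N^*$. By rule (3), the total late cost is at most $24J_N^*$. Adding the early cost gives $33J_N^*$. \qed

\subsection{Proof of Theorem \ref{thm:general}(b)}
\emph{Upper bound.} Replace link $i$ by a \emph{curved} link with latency $\ell_i-\ell_i(0)$, followed in series by a \emph{flat} link with constant latency $\ell_i(0)$ if that number is positive. The costs of routings do not change, and there are at most $R$ flat links. Write $g_e$ for the latency of a curved link $e$, and $b_e$ for that of a flat one.

By Lemma~\ref{lem:sp}(ii) and the monotonicity of the cost, it suffices to construct a cheap causal admissible sequence that puts at least $D(n)$ on every cut. In step $n$, multiply the current vector $x$ by $1-\xi(n)$. Then go through the finitely many cuts, and \emph{repair} each cut $S$ with $\sum_{e\in S}x_e<D(n)$. A repair with budget $E>0$ has two stages.
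\begin{enumerate}
\item Add $E/(Rb_e)$ to each flat link $e\in S$.
\item Let $r$ increase from zero, raising $g_e(x_e)$ by $r$ on each curved link of $S$ and multiplying $x_e$ by $\exp(r/b_e)$ on each flat link of $S$. Stop when this stage has cost $E$.
\end{enumerate}
The repair costs between $E$ and $2E$. Its outcome is continuous in $E$, tends to the initial vector as $E\to0$, and is unbounded as $E\to\infty$. Choose $E$ so that it ends with $\sum_{e\in S}x_e=D(n)$.

Let $Z$ be an optimal routing. For curved links take $h_e$ from Lemma~\ref{lem:key}, and for flat links put
\[
h_e(s,z)=b_e\min\{R,(2z/s-1)^+\}.
\]
Define the \emph{credit} of a repair as $\sum_{e\in S}\int h_e(x_e,Z_e(n))\,dx_e$. We claim that it is at least $E$. If some flat link of $S$ ends the first stage with $x_e\le2Z_e(n)/(R+1)$, then $h_e=Rb_e$ throughout that stage, and this link alone earns $E$. Otherwise the cap $R$ is inactive in the second stage. Writing $d\gamma_e$ for the increment of cost on $e$, links of both kinds then satisfy
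\[
h_e\,dx_e\ge d\gamma_e+2(Z_e(n)-x_e)\,dr .
\]
Since $\sum_{e\in S}Z_e(n)=D(n)\ge\sum_{e\in S}x_e$, the claim follows. The total cost is therefore at most twice the total credit.

By Lemma~\ref{lem:key}, the total credit on a curved link is at most $4$ times the cost of $Z$ on it. On a flat link use the potential $H(x,z)=\int_x^\infty h_e(s,z)\,ds\ge0$, which starts at zero. It is homogeneous of degree one, so a discharge does not increase it. When $x$ rises, it falls by the credit earned. Finally,
\[
\partial_zH\le\int_{2z/(R+1)}^{2z}\frac{2b_e}{s}\,ds=2b_e\ln(R+1).
\]
The total credit on a flat link is thus at most $2\ln(R+1)$ times the cost of $Z$ on it. This proves the upper bound.

\emph{Lower bound.} Let $R=4^{L+1}$. Number the binary strings of lengths $0,\dots,L$ as $k=1,\dots,Q$, where $Q=2^{L+1}-1$. For a large integer $M$, put $K_k=M^{4k}$ and $K=K_Q$. A \emph{pad of size $A$} is a link with latency $M(x-A)^+$. The network consists of $2^L$ chains in parallel, one for each string $\omega$ of length $L$. Chain $\omega$ has the following blocks in series:
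\begin{itemize}
\item an \emph{entry link} of latency $1$, in parallel with a pad of size $K$;
\item for each string $k$ that is not a prefix of $\omega$, a \emph{type-$k$ link} of latency $M^{1-2k}(x-K_k)^+$, in parallel with a pad of size $K-K_k$.
\end{itemize}
There are at most $R$ links. Add $\varepsilon x$ to every latency, with $\varepsilon>0$ so small that this changes the costs below by $o(1)$ as $M\to\infty$.

\emph{Phase $k$} consists of $M^{2k}$ steps with $\xi=1/K_k$ and with arrivals that make $D(n)=2^LK+1$. The input consists of the phases of the $L+1$ prefixes of a string $\omega^*$, in order of length.

Consider the constant routing that keeps every pad at its size and every type-$i$ link at $K_i$, with one extra unit through the entry link and the typed links of chain $\omega^*$. The entry link costs $1+o(1)$, because $M^{2k}/K_k\to0$. A type-$i$ link of this chain costs $o(1)$ in the first step. In each phase $k$ we have $i\ne k$, and refilling this link costs at most
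\[
M^{2k}\cdot M^{1-2i}\min\{1,2K_i/K_k\}\le2/M .
\]
Hence the clairvoyant optimum is at most $1+o(1)$, for every $\omega^*$.

Suppose that for arbitrarily large $M$ some policy has ratio $\frac14\log_2R=(L+1)/2$. Its cost is bounded, so by \eqref{eq:basic} no pad ever exceeds its size by more than $o(1)$. In phase $k$, a type-$k$ link with excess $z>0$ over $K_k$ discharges at least one unit. By \eqref{eq:J2}, such an excess contributes at least $M^{1-2k}\min\{z,1\}^2/2$ to the cost at each step of the phase except the last. Let $n_k$ be a step of the phase that minimizes the sum of $\min\{z,1\}^2$ over the type-$k$ links. At this step the sum is $O(1/M)$, so every chain that does not extend $k$ carries at most $K+o(1)$. The entry links of the chains that extend $k$ must then carry at least $1-o(1)$ in total.

Choose $\omega^*$ one bit at a time. After the phase of a prefix $k$ of length less than $L$, append the bit whose chains had the smaller total entry load at step $n_k$. The discarded chains had entry load at least $1/2-o(1)$. This happens $L$ times, for disjoint sets of chains. In the last phase, the entry link of $\omega^*$ has load at least $1-o(1)$. Each entry link costs at least its largest load, so the policy pays at least $L/2+1-o(1)$. This is a contradiction. \qed

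\subsection{Proof of Theorem \ref{thm:general}(c)}
Take the five paths of Theorem~\ref{thm:duffin}. Add a path from the source to $s$ and a path from $t$ to the destination. By acyclicity, the resulting subnetwork has exactly three routes. Give latency $M(x-1)^+$ to one link on each of $su$ and $vt$, and latency $x$ to one link on each of $sv$ and $ut$. Give latency $0$ to the other links of the subnetwork and $Mx$ to all links outside it. Finally, add $x/M$ to every latency.

Let $\zeta(1)=1$, $\xi(2)=1/2$ and $\zeta(2)=3/2$. The route through $uv$ gives $J_1^*=O(1/M)$. Splitting all traffic equally between the other two routes gives $J_2^*=O(1)$.

Suppose that a $\rho$-competitive policy exists for arbitrarily large $M$. In step $1$ it must send $1-o(1)$ along the route through $uv$. In step $2$ it can put only $o(1)$ on links outside the subnetwork. Each of the three routes uses $su$ or $vt$, and the route through $uv$ uses both. After step $2$ the two links with latency $M(x-1)^++x/M$ therefore have total load at least $5/2-o(1)$. The cost is then $\Omega(M)$, a contradiction. \qed

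\subsection{Proof of Proposition \ref{prop:conv}}
The function $F$ is strictly convex, with partial derivatives $m_i(x_i)=\ell_i(x_i)-(1-\mu)\ell_i((1-\mu)x_i)$. Once the input is constant, write $x=X(n-1)$ and $\hat x=X(n)$. For some $r\ge0$, the best response satisfies
\[
\ell_i(\hat x_i)-(1-\mu)\ell_i((1-\mu)x_i)\ge r,\qquad\text{with equality if } U_i>0 .
\]
If $\hat x_i>x_i$, then $U_i>0$ and so $m_i(\hat x_i)\le r$. If $\hat x_i<x_i$, then $m_i(\hat x_i)\ge r$. Hence
\[
F(\hat x)-F(x)\le\sum_im_i(\hat x_i)(\hat x_i-x_i)\le r\big(D(n)-D(n-1)\big),
\]
and the first inequality is strict unless $\hat x=x$. Since $r$ stays bounded and $D(n)\to\lambda/\mu$ geometrically, $F(X(n))$ converges. The map $x\mapsto\hat x$ is continuous, because the best response is unique and its defining conditions are closed. Every limit point $x$ thus has total load $\lambda/\mu$ and satisfies $F(\hat x)=F(x)$, which forces $\hat x=x$. At such a point $U=\mu x$, and the best response conditions are the optimality conditions for $\bar x$. Therefore $X(n)\to\bar x$.

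For the second claim, simulate the routing $A$ induced by \eqref{eq:toll} and the balanced routing $B$. The number $J_n^*$ is known in step $n$. Let the target $T(n)$ be $A(n)$ if $J_n(A)\le2J_n^*$, and $B(n)$ otherwise. Route the arrivals so that $X(n)\le Y(n)\vee T(n)$, which is possible because $T(n)$ has value $D(n)$.

Let $n'\le N$ be the last step with target $A$, or $0$ if there is none. Let $\tilde A$ agree with $A$ up to step $n'$ and receive no arrivals afterwards. By induction $X\le\tilde A\vee B$ up to step $N$, so \eqref{eq:basic} gives
\[
J_N(X)\le J_{n'}(A)+J_N(B)\le2J_{n'}^*+33J_N^*\le35J_N^* .
\]
If the input is eventually constant, \eqref{eq:J2} gives $J_n(A)/n\to F(\bar x)$ and $\liminf_nJ_n^*/n\ge F(\bar x)>0$. The target is then $A$ for all large $n$, and in those steps
\[
(X(n)-A(n))^+\le(1-\mu)(X(n-1)-A(n-1))^+ .
\]
The two routings have equal total load, so $X(n)-A(n)\to0$. \qed

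\subsection{Proof of Proposition \ref{prop:logit}}
As in the proof of Theorem~\ref{thm:four}(a), assume $\ell_i(0)=0$ and let $Z$ be optimal. Fix a step with $\zeta>0$. Then $\mu c_i=\ell_i(X_i)-(1-\mu)\ell_i(Y_i)$. Put $r=\min_i\mu c_i$ and $\sigma_i=\min\{r,\mu\ell_i(Y_i)\}$, and define $X_i'\in[Y_i,X_i]$ by $\ell_i(X_i')-\ell_i(Y_i)=r-\sigma_i$.

Since $r\sum_i(X_i'-Z_i)\le0$, the upper bounds in \eqref{eq:cancel} and \eqref{eq:split} hold with $X'$ in place of $X$ and $r-\sigma_i$ in place of $\Delta_i$. Lemma~\ref{lem:key} and $h_i\ge0$ then give $\sum_n\sum_i\int_{Y_i}^{X_i'}\ell_i\le4J_N^*$. It remains to bound the terms $e_i=\int_{X_i'}^{X_i}\ell_i$.

If $U_i\le\varepsilon\mu X_i(n-1)$, then $e_i\le\int_{Y_i}^{Y_i+U_i}\ell_i\le\varepsilon\int_{Y_i}^{X_i(n-1)}\ell_i$. By \eqref{eq:J2}, these terms sum to at most $\varepsilon J_N$.

Otherwise $t_i=\mu X_i(n)$ satisfies $\varepsilon t_i\le(1-\mu)U_i+\mu U_i=U_i$. Convexity gives $X_i\ell_i(X_i')\le X_i'\ell_i(X_i)$, and the logit rule gives $\mu c_i-r\le(\mu/\beta)\ln(\zeta/U_i)$. Hence
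\[
e_i\le\ell_i(X_i)(X_i-X_i')\le X_i\big(\ell_i(X_i)-\ell_i(X_i')\big)\le X_i(\mu c_i-r)\le\frac{t_i}{\beta}\ln\frac{\zeta}{\varepsilon t_i}.
\]
Using $t\ln(\zeta/(Rt))\le\zeta/R$, we get $\beta e_i\le t_i\ln(R/\varepsilon)+\zeta/R$. Summing over links and steps, and using $\mu\sum_{n\le N}D(n)\le\sum_{n\le N}\zeta(n)$, completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ABPST}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme.
A trajectorial interpretation of Doob's martingale inequalities.
\emph{Annals of Applied Probability}, 23(4), 2013.

\bibitem{AAABN}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem.
\emph{SIAM Journal on Computing}, 39(2), 2009.

\bibitem{ACP}
Y.~Azar, I.~R. Cohen, and D.~Panigrahi.
Online covering with convex objectives and applications.
arXiv:1412.3507, 2014.

\bibitem{BBT}
W.~W. Bein, P.~Brucker, and A.~Tamir.
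Minimum cost flow algorithms for series-parallel networks.
\emph{Discrete Applied Mathematics}, 10(2), 1985.

\bibitem{BCGNN}
N.~Buchbinder, S.~Chen, A.~Gupta, V.~Nagarajan, and J.~Naor.
Online packing and covering framework with convex objectives.
arXiv:1412.8347, 2014.

\bibitem{BN}
N.~Buchbinder and J.~Naor.
Online primal-dual algorithms for covering and packing.
\emph{Mathematics of Operations Research}, 34(2), 2009.

\bibitem{CHK}
T-H.~H. Chan, Z.~Huang, and N.~Kang.
Online convex covering and packing problems.
arXiv:1502.01802, 2015.

\bibitem{Chiu}
C.-Y. Chiu, C.~Maheshwari, P.-Y. Su, and S.~Sastry.
Dynamic tolling in arc-based traffic assignment models.
In \emph{Allerton Conference on Communication, Control, and Computing}, 2023.

\bibitem{CM}
G.~Como and R.~Maggistro.
Distributed dynamic pricing of multiscale transportation networks.
\emph{IEEE Transactions on Automatic Control}, 67(4), 2022.

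\bibitem{Duffin}
R.~J. Duffin.
Topology of series-parallel networks.
\emph{Journal of Mathematical Analysis and Applications}, 10(2), 1965.

\bibitem{GHS}
L.~Graf, T.~Harks, and J.~Schwarz.
Tolls for dynamic equilibrium flows.
arXiv:2608.12136, 2026.

\bibitem{HHP}
T.~Harks, S.~Heinz, and M.~E. Pfetsch.
Competitive online multicommodity routing.
\emph{Theory of Computing Systems}, 45(3), 2009.

\bibitem{HHPV}
T.~Harks, S.~Heinz, M.~E. Pfetsch, and T.~Vredeveld.
Online multicommodity routing with time windows.
ZIB-Report 07-22, Zuse Institute Berlin, 2007.

\bibitem{MKWS}
C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~S. Sastry.
Dynamic tolling for inducing socially optimal traffic loads.
arXiv:2110.08879, 2021.

\bibitem{MKWS2}
C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~Sastry.
Adaptive incentive design with learning agents.
arXiv:2405.16716, 2024.

\bibitem{Meyerson}
A.~Meyerson.
The parking permit problem.
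In \emph{IEEE Symposium on Foundations of Computer Science}, 2005.

\bibitem{Milchtaich}
I.~Milchtaich.
Network topology and the efficiency of equilibrium.
\emph{Games and Economic Behavior}, 57(2), 2006.

\bibitem{VTL}
J.~Valdes, R.~E. Tarjan, and E.~L. Lawler.
The recognition of series parallel digraphs.
\emph{SIAM Journal on Computing}, 11(2), 1982.

\end{thebibliography}

\end{document}
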